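\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\CS}{\mathcal S}
\newcommand{\CA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Weak-to-Strong Generalization is Stein's Paradox\\ (in Any Smooth Architecture)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
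\maketitle

\begin{abstract}
Geng, Hansen and Li showed that a linear classifier almost always improves when it is briefly finetuned on the labels of a weaker linear classifier, and asked what happens beyond linear models. We prove a law that decides the question for every smooth architecture, data distribution and teacher. For all but an exponentially small fraction of the students in a Gibbs ensemble, finetuning initially lowers the true loss at a rate proportional to the rate at which it contracts volume in weight space. The latter can be computed without true labels. We deduce that weak-to-strong generalization is nearly inevitable in finite deep networks on high-dimensional data, with all layers trained. Every teacher whose error is below a threshold improves almost every student, even if the teacher is adversarial and far weaker than the student, and the gain does not decay with the dimension. We prove a similar result for students pretrained by ordinary SGD, where the teacher may have been trained on a subset of the student's own data. The mechanism is the one behind the James--Stein estimator.
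\end{abstract}

\section{Introduction}\label{sec:intro}

A pretrained model can get better by imitating a model that is worse than itself. Burns et al.~\cite{burns} documented this for large language models and named it \emph{weak-to-strong generalization}. Much of the subsequent theory explains how a student can end up ahead of its teacher. We study the more demanding notion emphasized by Geng, Hansen and Li~\cite{ghl}: the student is already ahead of the teacher, and finetuning must improve on the student's own starting point.

The work of~\cite{ghl} shows that this needs no gap in capacity. In logistic regression on approximately elliptical data, it happens for most pairs of student and teacher. The proof computes the population gradient almost explicitly and finds a cancellation in the derivative of a cosine. Neither step is available for a deep network. There the features move during finetuning, the loss is not convex, and many different weight vectors compute the same function. The authors of~\cite{ghl} conjecture that the phenomenon extends to kernels or learned representations under suitable conditions. They also observe in simulations that it persists when the teacher is trained on a subset of the student's data. This leads us to ask:
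\begin{center}
\emph{Is weak-to-strong generalization inevitable because the model is linear,\\ or for a reason that applies to every architecture?}
\end{center}
We show that there is a general reason. Our setting is the following.

\begin{definition}[SFT for a general network]\label{def:sft}
Inputs $x$ are drawn from a distribution $\mu$, and the true label has distribution $p^*(x)$ on a finite set $\mathcal Y$. A network with weights $\theta\in\R^n$ outputs logits $f_\theta(x)\in\R^{\mathcal Y}$ and predicts $p_\theta(x)=\operatorname{softmax}f_\theta(x)$. A \emph{teacher} is any measurable map $q$ from inputs to label distributions. With $\ell(\theta;x,y):=-\log p_\theta(y|x)$, define the true loss, the weak loss and the teacher's error by
\[
L(\theta):=\E\KL\big(p^*(x)\,\|\,p_\theta(x)\big),\quad
W(\theta):=\E_{x,\,y\sim q(x)}\,\ell(\theta;x,y),\quad
\err(q):=\E\|q(x)-p^*(x)\|^2 .
\]
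Supervised finetuning (SFT) of a student $\theta_0$ is the iteration
\[
\theta_{k+1}=\theta_k-\frac{\eta}{B}\sum_{i=1}^B\nabla\ell(\theta_k;x_{k,i},y_{k,i}),\qquad 0\le k<T,
\]
on fresh samples $x_{k,i}\sim\mu$, $y_{k,i}\sim q(x_{k,i})$. It has \emph{duration} $\eta T$ and uses $N=BT$ weak labels.
\end{definition}

Pinsker's inequality gives $\err(p_\theta)\le L(\theta)$. So if $\err(q)>L(\theta_0)$, the teacher is worse than the student in both squared error and KL divergence.

In~\cite{ghl}, a random student is uniform among the linear classifiers of a given norm and accuracy. The corresponding ensemble for a general network is classical~\cite{sst}.

\begin{definition}[Typical students]\label{def:gibbs}
Given a risk $R:\R^n\to\R$ and parameters $\beta>0$, $\lambda\ge0$, a \emph{typical student} is a sample from the density $\nu(\theta)\propto\exp(-\beta R(\theta)-\lambda\|\theta\|^2/2)$, assumed integrable. We write $\nu_\tau$ for the case $R=L$, $\beta=n/\tau$, $\lambda=n$.
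\end{definition}

Given its loss, a sample from $\nu_\tau$ is a Gaussian initialization conditioned to have that loss. The temperature $\tau$ sets the loss level. The measure $\nu$ is also the stationary law of noisy gradient flow with weight decay. Our first result has no restriction on depth, width, data or accuracy.

\begin{theorem}[informal, see Theorem~\ref{thm:law}]\label{thm:inf1}
For any smooth network, smooth risk $R$ and teacher, the rate $\ip{\nabla R}{\nabla W}$ at which SFT starts to lower the risk of a typical student concentrates exponentially around
\begin{equation}\label{eq:rho}
\rho(\theta):=\frac1\beta\Big(\tr\nabla^2W(\theta)-\lambda\ip{\theta}{\nabla W(\theta)}\Big).
\end{equation}
\end{theorem}

So the sign of $\rho$ decides whether the teacher helps at first. Apart from the hyperparameters $\beta$ and $\lambda$, this number depends only on the student, the teacher and unlabeled inputs. Our second result shows that the sign is positive in deep networks.

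\begin{theorem}[informal, see Proposition~\ref{prop:deep} and Theorems~\ref{thm:typical} and~\ref{thm:sgd}]\label{thm:inf2}
Consider a dense layer on inputs in $\R^d$, followed by any fixed smooth network. Let $d$ be large, let the data satisfy a Poincar\'e inequality, and let the truth be a non-constant network of this form. Below, tildes hide powers of $\log(1/\tau)$ and constants independent of $d$.
\begin{enumerate}
\item \textbf{Typical students.} Fix \emph{any} teacher whose error $\eps$ lies between thresholds $\widetilde O(\tau)$ and $\widetilde\Omega(1)$. With probability $1-4\exp(-\widetilde\Omega(d\tau/\eps))$, a student $\theta_0\sim\nu_\tau$ has loss $\widetilde O(\tau)$, and SFT of all its layers achieves, with high probability over the weak labels,
\[
L(\theta_0)-L(\theta_T)\ \ge\ \widetilde\Omega(\tau^2/\eps).
\]
\item \textbf{SGD-trained students.} Start from any checkpoint with bounded norm and loss at most $\eps/2$, and continue pretraining by ordinary SGD with step size $\tau/n$. If $\eps/\tau$ lies between a large constant and a small power of $1/\tau$, then with high probability the resulting student has the same gain. The teacher may depend arbitrarily on the checkpoint and its training data.
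\end{enumerate}
\end{theorem}

\paragraph{Any teacher.} We assume nothing about the correlation between the errors of the two models. The teacher may be a network of the same architecture, a human, or an adversary who knows the truth. It only has to be fixed before the student's randomness is drawn. In the first part the ratio $\eps/\tau$ can be arbitrarily large.

\paragraph{The size of the gain.} Since $L(\theta_0)=\widetilde O(\tau)$ for a typical student, its gain is $\widetilde\Omega(L(\theta_0)^2/\eps)$. For comparison, the best average of two independent unbiased estimates with variances $s<\eps$ improves on the first by $s^2/(s+\eps)$. SFT achieves a gain of this order in a nonconvex model, whose weights cannot meaningfully be averaged with the teacher's.

\paragraph{The mechanism.} Finetuning pulls different students toward the same teacher, so it tends to contract volume. Measured with the Gaussian weight $e^{-\lambda\|\theta\|^2/2}$, the rate of contraction is $\beta\rho$. Now run SFT \emph{backwards} for a short time $t$. A set of students then expands by a factor of about $e^{t\beta\rho}$, which is exponential in the dimension. Its image still has $\nu$-measure at most one. Unless the original set was exponentially small, the density $e^{-\beta R}$ must therefore fall by the same factor, and so the risk must rise by about $t\rho$. By smoothness, running SFT forwards lowers the risk at that rate. In short:
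\begin{center}
\emph{Moving away from a teacher spreads students out, and there are too few good models to hold them all. So moving toward the teacher must help.}
\end{center}
For a quadratic risk and a quadratic weak loss, this is the familiar fact that shrinking a high-dimensional estimate slightly toward any fixed point improves it~\cite{js,stein}.

\paragraph{What we do not prove.} Theorem~\ref{thm:inf2} concerns cross-entropy, whereas~\cite{ghl} treats the $0/1$ loss. Theorem~\ref{thm:inf1} covers the $0/1$ loss where that loss is smooth, and recovers the better-than-chance condition of~\cite{ghl} (Section~\ref{sec:examples}). The constants in Theorem~\ref{thm:inf2} depend on depth and width, and the teacher's error must be below a small threshold. Section~\ref{sec:examples} shows that a teacher barely better than chance can have $\rho<0$ in this setting.

\subsection{Related Work}

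The closest work is~\cite{ghl}, from which we take the question, the notion of self-improvement, and the plan of turning an initial slope into a finite gain. Charikar, Pabbaraju and Shiragur~\cite{cps} and Lang, Sontag and Vijayaraghavan~\cite{lsv} compare the student with its teacher under convexity and expansion hypotheses, respectively. Sharper comparisons with the teacher are known for random features~\cite{medvedev,wcmm,op}, and for ridgeless regression with no capacity gap~\cite{zn}. Dang, Patil and Rinaldo~\cite{dpr} obtain strict improvements from distillation in linear and logistic regression.

Feature learning has been analyzed in specific models. These include a convolutional student with a linear teacher~\cite{osy}, two-layer students on structured tasks~\cite{mh,as}, and a single-index student initialized by PCA on spiked Gaussian data~\cite{yao}. We know of no earlier result in which a deep network of general architecture improves on itself under an arbitrary weaker teacher.

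Our tools have precedents elsewhere. The divergence in~\eqref{eq:rho} is the one in Stein's unbiased risk estimate~\cite{stein}. The version of Theorem~\ref{thm:inf1} in expectation is an integration by parts, related to Yaida's fluctuation--dissipation identities for SGD~\cite{yaida}. Obtaining exponential moments from a change of variables is standard in statistical mechanics and random matrix theory~\cite{jarzynski,johansson}, and the case of a constant vector field corresponds to known concentration bounds for the score~\cite{ac}. Approximating constant-step SGD by a linear recursion is also standard~\cite{mhb}. For noisy gradient descent we use a theorem of Balasubramanian et al.~\cite{bcesz}.

\section{Technical Overview}\label{sec:overview}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\partial_u$ for the derivative in $\theta$ along $u$. We assume throughout that $f_\theta(x)$ is $C^3$ in $\theta$, with derivatives of orders $0$ to $3$ dominated, locally uniformly in $\theta$, by a function in $L^4(\mu)$. This permits differentiation under expectations. The Fisher matrix $F(\theta)\succeq0$ is defined by
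\[
u^\top F(\theta)u:=\E_x\E_{y\sim p_\theta(x)}\big(\partial_u\ell(\theta;x,y)\big)^2=\E_x\Var_{y\sim p_\theta(x)}\big(\partial_uf_\theta(x)_y\big).
\]
Differentiating $\ell=\log\sum_{y'}e^{f_{y'}}-f_y$ gives
\begin{equation}\label{eq:derivs}
\partial_uW=\E\ip{p_\theta-q}{\partial_uf_\theta},\qquad
\partial_u^2W=u^\top Fu+\E\ip{p_\theta-q}{\partial_u^2f_\theta}.
\end{equation}
The same formulas hold for $L$, with $p^*$ in place of $q$. For probability vectors, Pinsker's inequality reads $\|p-p'\|^2\le\frac12\|p-p'\|_1^2\le\KL(p\|p')$.

\subsection{Regular Networks}

The general law needs only local smoothness. To determine the sign of $\rho$ we use two quantitative conditions.

\begin{definition}\label{def:regular}
Let $\Lambda\ge\max\{2,b\}$ with $b>0$. The triple $(f,\mu,p^*)$ is \emph{$(\Lambda,b)$-regular} if, whenever $\|\theta\|\le b+2$:
\begin{enumerate}
\item[(R1)] $\E\|\partial_u^jf_\theta(x)\|^4\le\Lambda^4$ for all unit vectors $u$ and $j=1,2,3$;
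\item[(R2)] if $L(\theta)\le1/\Lambda$, then $\tr F(\theta)\ge n/\Lambda$.
\end{enumerate}
\end{definition}

Condition (R2) involves only the average eigenvalue of $F$. The Fisher matrix may be singular, the weights need not be identifiable, and the loss may have spurious local minima.

Call a map \emph{tame} if it is $C^3$ and its derivatives of orders $0$ to $3$ grow at most polynomially. Tame maps are closed under composition. Hence any finite network built from affine layers, tanh or GELU activations, softmax attention, residual connections and layer normalization (with a positive stabilizer) is tame, jointly in its input and weights.

\begin{proposition}\label{prop:deep}
Fix a tame $g:\R^k\times\R^s\to\R^{\mathcal Y}$ and constants $C_0,\sigma>0$. Let $f_\theta(x)=g(Ax,w)$, where $\theta=(A,w)\in\R^{k\times d}\times\R^s$. Suppose that $\E x=0$, that $\E\|x\|^2=d$, and that $\Var h(x)\le C_0\E\|\nabla h(x)\|^2$ for all locally Lipschitz $h$. Suppose also that $\E\|p^*-\E p^*\|^2\ge\sigma^2$. There is a constant $C=C(g,C_0,\sigma)$ such that, for every $b>0$, the triple is $(\Lambda,b)$-regular with $\Lambda=C(1+b)^C$, provided $d\ge\Lambda$.
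\end{proposition}

The data may be Gaussian, strongly log-concave, or uniform on a solid cube, for example. No rotational symmetry is needed. The proof is in Appendix~\ref{app:regular}.

\subsection{A Criterion for Generalization}

We state the law for a general update direction $-v(\theta)$. Define
\[
\rho_v(\theta):=\beta^{-1}\big(\dv v(\theta)-\lambda\ip{\theta}{v(\theta)}\big),
\]
so that $\rho=\rho_{\nabla W}$.

\begin{theorem}[The contraction law]\label{thm:law}
Let $\nu$ be as in Definition~\ref{def:gibbs}, let $v:\R^n\to\R^n$, and let $M,G,\Gamma>0$. Let $\CS$ be a Borel set such that, for each $\theta\in\CS$:
\begin{enumerate}
\item on the open unit ball about $\theta$, $R$ is $C^2$, $v$ is $C^1$, and $\|\nabla^2R\|,\|Dv\|\le M$;
\item $\|v(\theta)\|\le G$ and $\|Dv(\theta)\|_F\le\Gamma$.
\end{enumerate}
Put $V:=(\beta M+\lambda)G^2+2\Gamma^2$. Then for every $a>0$,
\begin{equation}\label{eq:law}
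\Pr_{\theta\sim\nu}\Big[\theta\in\CS,\ \big|\ip{\nabla R(\theta)}{v(\theta)}-\rho_v(\theta)\big|\ge a\Big]
\le2\exp\Big(-\min\Big\{\frac{\beta^2a^2}{2V},\ \frac{\beta a}{6(M+G)}\Big\}\Big).
\end{equation}
For every other $\theta\in\CS$ and every $0\le t<1/G$,
\begin{equation}\label{eq:step}
\big|R(\theta)-R(\theta-tv(\theta))-t\rho_v(\theta)\big|\le ta+MG^2t^2/2 .
\end{equation}
\end{theorem}

One may always take $\Gamma=M\sqrt n$. For $\nu_\tau$, with $\tau,M,G,a$ fixed, the failure probability is then $e^{-\Omega(n)}$. The statement is two-sided: a short step of SFT helps when $\rho>a$ and hurts when $\rho<-a$.

To read off the sign, let $\CA:=\Delta_\theta-\lambda\ip{\theta}{\nabla_\theta}$. This operator generates the process that gradually replaces the weights by fresh Gaussian noise. As $\beta\rho=\CA W$, a teacher helps when slightly corrupting the student would make it fit that teacher worse. By~\eqref{eq:derivs},
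\begin{equation}\label{eq:split}
\beta\rho(\theta)=\tr F(\theta)+\E\ip{p_\theta-q}{\CA f_\theta}.
\end{equation}
The first term is nonnegative and does not involve the teacher. So in a network of any size, $\rho(\theta)>0$ for every teacher with
\[
\|q-p_\theta\|_{L^2(\mu)}\cdot\|\CA f_\theta\|_{L^2(\mu)}<\tr F(\theta).
\]

The law also describes finetuning beyond the first step. Let $\Phi$ be any deterministic post-training map, such as $T$ steps of SFT with population gradients.

\begin{corollary}[Gain is contraction minus movement]\label{cor:curve}
In Theorem~\ref{thm:law}, take $R=L$ and $v(\theta)=\theta-\Phi(\theta)$. Suppose that for $\theta\in\CS$ and unit $u$, we have $\E\|\partial_u^2f\|^2\le\Lambda^2$ along the segment from $\theta$ to $\Phi(\theta)$. Then every $\theta\in\CS$ outside the event in~\eqref{eq:law} satisfies
\[
\Big|L(\theta)-L(\Phi(\theta))-\Big(\rho_v(\theta)-\E\KL(p_\theta\|p_{\Phi(\theta)})\Big)\Big|\le a+\tfrac12\Lambda G^2\sqrt{L(\theta)} .
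\]
\end{corollary}

For an accurate student, the change in true loss at a given stopping time can thus be estimated with no true labels.

Sampling from $\nu$ can take exponential time in a nonconvex landscape. The law sets in much sooner, after a number of pretraining steps that need not grow with the dimension.

\begin{proposition}\label{prop:langevin}
Let $\beta=n/\tau$ and $\lambda=n$, with $0<\tau\le1$. Suppose $R\ge0$ and $v$ are $C^2$, and that $\|\nabla^2R\|,\|v\|,\|Dv\|,\|D^2v\|\le M$ everywhere, with $M\ge1$. Start from a law $\nu_0$ with $\KL(\nu_0\|\nu)\le\kappa n$, and run $T\ge9\kappa$ steps of noisy gradient descent as specified in Appendix~\ref{app:langevin}. The student at a uniformly random time satisfies
\[
\E\big|\ip{\nabla R}{v}-\rho_v\big|\le6M^{3/2}\sqrt\tau\,\big(n^{-1/2}+(\kappa/T)^{1/4}\big).
\]
\end{proposition}

\subsection{Optimization Guarantees}

We now state the two parts of Theorem~\ref{thm:inf2} precisely. The constants have not been optimized.

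\begin{theorem}[Typical students]\label{thm:typical}
Let $(f,\mu,p^*)$ be $(\Lambda,b)$-regular and $0<\tau\le1$. Suppose some $\theta^*$ satisfies
\begin{equation}\label{eq:radius}
L(\theta^*)\le\tau,\qquad b^2\ge24+2(\|\theta^*\|+1)^2+4\log(\Lambda/\sqrt\tau).
\end{equation}
Let $q$ be any teacher such that $\eps:=\max\{\err(q),\Lambda^2\tau\}$ is at most $1/(64\Lambda^6)$. With probability at least $1-4\exp\big(-n\tau/(640\Lambda^6\eps)\big)$, a student $\theta_0\sim\nu_\tau$ satisfies
\[
\|\theta_0\|\le b,\qquad L(\theta_0)\le\Lambda^2\tau,\qquad\ip{\nabla L(\theta_0)}{\nabla W(\theta_0)}\ge\frac{\tau}{4\Lambda}.
\]
For each such student, SFT of duration $\tau/(1280\Lambda^5\eps)$, with any batch size and $N$ weak labels in total, achieves
\[
L(\theta_0)-L(\theta_T)\ge\frac{\tau^2}{10240\,\Lambda^6\eps}
\]
except with probability $n/(2N\eps)+512\Lambda^6\eps/(N\tau^2)$.
\end{theorem}

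The next theorem uses no injected noise and no weight decay.

\begin{theorem}[SGD-trained students]\label{thm:sgd}
There is an absolute constant $C$ for which the following holds. Let $(f,\mu,p^*)$ be $(\Lambda,b)$-regular, and let $\delta,\eps,\tau\in(0,1)$. Put $K:=\eps/\tau$ and $P:=\Lambda K/\delta$, and suppose
\[
K\ge20\Lambda^2/\delta,\qquad\eps\le P^{-C},\qquad n\ge P^C .
\]
Fix any $w_0$ with $\|w_0\|\le b$ and $L(w_0)\le\eps/2$, and any teacher with $\err(q)\le\eps$. Pretrain by
\[
w_{k+1}=w_k-\tfrac{\tau}{n}\nabla\ell(w_k;x_k,y_k),\qquad x_k\sim\mu,\quad y_k\sim p^*(x_k),
\]
on $m=\lceil2^{13}K^2\Lambda^{12}n/\tau\rceil$ fresh samples. With probability at least $1-\delta$, the student $\theta_0:=w_m$ satisfies
\[
\|\theta_0\|\le b+1,\qquad L(\theta_0)\le L(w_0)+\frac{10\Lambda^2\tau}{\delta}\le\eps,\qquad\ip{\nabla L(\theta_0)}{\nabla W(\theta_0)}\ge\frac{\tau}{32\Lambda^5}.
\]
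For each such student, SFT of duration $\tau/(10240\Lambda^9\eps)$ lowers $L$ by at least $\tau^2/(2^{20}\Lambda^{14}\eps)$, except with probability $n/(2N\eps)+2^{15}\Lambda^{14}\eps/(N\tau^2)$.
\end{theorem}

If $L(w_0)$ is much smaller than $\err(q)=\eps$ and $K$ is large, this student is much stronger than its teacher. By conditioning on the past, we may take $w_0$ to be a checkpoint of a longer run, and the teacher to be any function of the data seen up to then. The teacher can even be an earlier checkpoint of the same run. This gives a one-pass, deep version of the shared pretraining experiment in~\cite{ghl}.

The law of the SGD iterate is not a Gibbs measure, so this proof is different. We split the student's gradient into a deterministic part and a noise part. The deterministic part is small, since otherwise noiseless descent would drive the loss below zero. The noise part has squared norm at least of order $\tau$. It is spread over order $n$ directions, and so it is nearly orthogonal to the bias of any fixed teacher. All proofs are in the appendices.

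\section{Three Examples}\label{sec:examples}

\subsection{Linear Classifiers and the $0/1$ Loss}

Take $x\sim\mathcal N(0,I_d)$, logits $(\ip\theta x,0)$, and hard teacher labels $\mathbf 1\{\ip\psi x\ge0\}$ with $\|\psi\|=1$. Let $R$ be the $0/1$ loss against a halfspace $\theta^*$, which is smooth off the line through $\theta^*$, and let $\lambda=d/r^2$. Here $W(\theta)=\omega(\|\theta\|)-\ip\theta\psi/\sqrt{2\pi}$, where $\omega$ does not depend on $d$. At the typical norm $\|\theta\|=r$,
\[
\beta\rho=\frac{d}{r\sqrt{2\pi}}\cos(\theta,\psi)+\omega''(r)-\frac{\omega'(r)}r .
\]
By rotational symmetry about $\theta^*$, a typical student has $\cos(\theta,\psi)=\cos(\theta,\theta^*)\cos(\psi,\theta^*)+o(1)$. For a student better than chance, the leading term is therefore positive exactly when the teacher is better than chance. This is the condition of~\cite{ghl}.

\subsection{Learned Representations}

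If only a linear head is finetuned and there is no weight decay, then $\CA f_\theta=0$. The teacher disappears from~\eqref{eq:split}, and no accuracy threshold remains.

\begin{corollary}\label{cor:head}
Let $\phi$ be any feature map into $\R^n$ with $\E\phi\phi^\top\preceq I$. Take logits $(\ip\theta{\phi(x)},0)$ and $\nu\propto e^{-\beta L}$. Fix $0<r\le n$ and \emph{any} teacher. Outside a set of $\nu$-measure $2\exp\big(-r^2/(24(\beta+n))\big)$, every student with $\tr F(\theta)\ge r$ satisfies
\[
L\Big(\theta-\frac r{2\beta}\nabla W(\theta)\Big)\le L(\theta)-\frac{r^2}{8\beta^2}.
\]
\end{corollary}
\begin{proof}
Apply~\eqref{eq:law} with $v=\nabla W$, $M=G=1$, $\Gamma^2=n$ and $a=r/(2\beta)$. Since $\rho=\tr F/\beta\ge2a$, the slope is at least $a$. As $\|\nabla^2L\|\le1$ everywhere, a step of size $a$ gains at least $a^2/2$.
\end{proof}

This supplies conditions of the kind conjectured in~\cite{ghl} for learned representations. When $r$ and $\beta$ are of order $n$, the gain is a constant, even for a teacher that flips every label.

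\subsection{A Teacher That Hurts}

With weight decay the sign can be negative. Take Gaussian logistic regression, $\theta\sim\nu_\tau$, and a teacher that tosses a fair coin. Let $s$ be the logistic function. Gaussian integration by parts in~\eqref{eq:split} gives
\[
\beta\rho=\E\big[s'(\ip\theta x)\|x\|^2\big]-n\|\theta\|^2\,\E s'(\ip\theta x)\le n(1-\|\theta\|^2)\,\E s'(\ip\theta x),
\]
where the inequality holds because $s'(z)$ decreases in $|z|$. If the true weights have norm $2$, then students of small loss have norm close to $2$, and $\rho\le-\Omega(\tau)$. Since $\rho$ is affine in $q$, the same holds for a teacher that reports the true label with small probability and otherwise tosses a coin.

\section{Outlook}

Our results locate a source of weak-to-strong generalization in the student. Pretraining leaves errors in many directions, and a contraction chosen independently of those errors removes some of them. The proofs do not address a second possible source, in which the teacher elicits a skill that the student acquired on a different task.

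Two questions remain. The first is to prove that $\rho>0$ with constants independent of the width. Theorem~\ref{thm:law} already applies at every width, so what is needed is a bound on $\|\CA f_\theta\|_{L^2}/\tr F(\theta)$ at typical students. The second is to extend Theorem~\ref{thm:sgd} to teachers of constant error, and to students trained for many epochs on a fixed sample.

\begin{thebibliography}{99}\small
\bibitem{ac} J. Altschuler and S. Chewi. Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv preprint, 2024.
\bibitem{as} R. Awano and T. Suzuki. The mechanism of weak-to-strong generalization: feature elicitation from latent knowledge. arXiv:2605.12908, 2026.
\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bcesz} K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim and M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022. arXiv:2202.05214.
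\bibitem{burns} C. Burns et al. Weak-to-strong generalization: eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.
\bibitem{cps} M. Charikar, C. Pabbaraju and K. Shiragur. Quantifying the gain in weak-to-strong generalization. arXiv:2405.15116, 2024.
\bibitem{dpr} H. Dang, P. Patil and A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.
\bibitem{ghl} S. Geng, D. Hansen and J. Li. Weak-to-strong generalization is nearly inevitable (in linear models). arXiv:2605.05742, 2026.
\bibitem{js} W. James and C. Stein. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}, 1961.
\bibitem{jarzynski} C. Jarzynski. Targeted free energy perturbation. \emph{Phys. Rev. E} 65, 2002.
\bibitem{johansson} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.} 91, 1998.
\bibitem{lsv} H. Lang, D. Sontag and A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043, 2024.
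\bibitem{mhb} S. Mandt, M. Hoffman and D. Blei. Stochastic gradient descent as approximate Bayesian inference. \emph{JMLR} 18, 2017.
\bibitem{medvedev} M. Medvedev et al. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
\bibitem{mh} B. Moniri and H. Hassani. On the mechanisms of weak-to-strong generalization: a theoretical perspective. arXiv:2505.18346, 2025.
\bibitem{osy} J. Oh, J. Song and C. Yun. From linear to nonlinear: provable weak-to-strong generalization through feature learning. arXiv:2510.24812, 2025.
\bibitem{op} D. Oliveira and E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
\bibitem{sst} H. S. Seung, H. Sompolinsky and N. Tishby. Statistical mechanics of learning from examples. \emph{Phys. Rev. A} 45, 1992.
\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
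\bibitem{wcmm} D. Wu, L. Chen, T. Misiakiewicz and M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
\bibitem{yaida} S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.
\bibitem{yao} W. Yao et al. On the blessing of pre-training in weak-to-strong generalization. arXiv:2605.05710, 2026.
\bibitem{zn} M. Zeinalpour and A. Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835, 2026.
\end{thebibliography}

\appendix

\section{Full Proofs}

\subsection{Volume Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Put $t_0:=1/(3(M+G))$. Fix $t$ of either sign with $|t|\le t_0$, and let $\Psi(\theta):=\theta+tv(\theta)$.

We first check that $\Psi$ is injective on $\CS$. If $\theta,\theta'\in\CS$ have the same image, then $\|\theta-\theta'\|=|t|\,\|v(\theta)-v(\theta')\|\le2|t|G<1$. The segment between them thus lies in the unit ball about $\theta$, so $\|\theta-\theta'\|\le|t|M\|\theta-\theta'\|$. Since $|t|M\le1/3$, we get $\theta=\theta'$. The map $\Psi$ is $C^1$ on a neighborhood of $\CS$, and the area formula gives
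\begin{equation}\label{eq:area}
\int_\CS\nu(\Psi(\theta))\,|\det D\Psi(\theta)|\,d\theta=\nu(\Psi(\CS))\le1 .
\end{equation}

Next we bound the integrand from below. For a real matrix $X$ with $\|X\|\le1/2$ we have $\log\det(I+X)=\sum_{k\ge1}(-1)^{k+1}\tr(X^k)/k$. Also $|\tr X^k|\le2^{2-k}\|X\|_F^2$ for $k\ge2$. Hence, for $\theta\in\CS$,
\[
\log\det D\Psi(\theta)\ge t\dv v(\theta)-t^2\Gamma^2 .
\]
Taylor's theorem gives
\[
R(\Psi(\theta))\le R(\theta)+t\ip{\nabla R}v+\tfrac12Mt^2G^2,\qquad
\tfrac12\|\Psi(\theta)\|^2\le\tfrac12\|\theta\|^2+t\ip\theta v+\tfrac12t^2G^2 .
\]
Write $Z:=\ip{\nabla R}v-\rho_v$. The last three inequalities combine to
\[
\nu(\Psi(\theta))\det D\Psi(\theta)\ge\nu(\theta)\exp\big(-t\beta Z(\theta)-t^2V/2\big).
\]
By~\eqref{eq:area}, $\E_\nu[\mathbf 1_\CS e^{-t\beta Z}]\le e^{t^2V/2}$ whenever $|t|\le t_0$. Apply Markov's inequality with $t=\pm\min\{\beta a/V,t_0\}$. Each tail has probability at most $e^{-|t|\beta a+t^2V/2}\le e^{-|t|\beta a/2}$, which proves~\eqref{eq:law}. Inequality~\eqref{eq:step} is Taylor's theorem together with $|Z|<a$.
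\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Let $\theta'=\Phi(\theta)$. The entries of $p_\theta-p^*$ sum to zero, so the softmax normalizers cancel and
\[
L(\theta')-L(\theta)=\E\ip{p^*}{\log p_\theta-\log p_{\theta'}}=\E\KL(p_\theta\|p_{\theta'})+\E\ip{p_\theta-p^*}{f_{\theta'}-f_\theta}.
\]
Expand $f_{\theta'}-f_\theta$ to first order. The linear term contributes $-\ip{\nabla L(\theta)}{v(\theta)}$, which is within $a$ of $-\rho_v(\theta)$. The remainder has $L^2(\mu)$ norm at most $\Lambda G^2/2$, and $\|p_\theta-p^*\|_{L^2}\le\sqrt{L(\theta)}$.
\end{proof}

\subsection{Stochastic Analysis}

The next lemma turns a positive slope into a gain for stochastic SFT. From here on we use the routine derivative bounds of Lemma~\ref{lem:bounds}.

\begin{lemma}\label{lem:sft}
Assume $(\Lambda,b)$-regularity. Suppose $\|\theta_0\|\le b+1$, $\max\{L(\theta_0),\err(q)\}\le\eps\le1$, and $\ip{\nabla L(\theta_0)}{\nabla W(\theta_0)}\ge\alpha>0$. Then SFT of duration $t=\alpha/(320\Lambda^4\eps)$ lowers $L$ by at least $\alpha^2/(640\Lambda^4\eps)$, except with probability
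\[
\frac n{2N\eps}+\frac{32\Lambda^4\eps}{N\alpha^2}.
\]
\end{lemma}

\begin{proof}
We have $\|\nabla L(\theta_0)\|\le\Lambda\sqrt\eps$ and $\|\nabla W(\theta_0)\|\le G:=2\Lambda\sqrt\eps$. Hence $\alpha\le2\Lambda^2\eps$, $t\le1/(160\Lambda^2)$ and $4tG<1$.

Let $\xi_k$ be the $k$th minibatch gradient minus $\nabla W(\theta_k)$ if $\|\theta_k-\theta_0\|\le1$, and let $\xi_k=0$ otherwise. These are martingale differences with conditional covariance at most $(2\Lambda^2/B)I$. So $\Xi_k:=\eta\sum_{j<k}\xi_j$ has $\Cov(\Xi_T)\preceq(2\Lambda^2t^2/N)I$. By the inequalities of Doob and Chebyshev, outside an event of the stated probability,
\[
\max_{k\le T}\|\Xi_k\|\le tG,\qquad|\ip{\nabla L(\theta_0)}{\Xi_T}|\le t\alpha/4 .
\]
Assume both bounds. We show by induction that $\|\theta_k-\theta_0\|\le4tG$. If this holds at all earlier steps, then
\[
\theta_k-\theta_0=-k\eta\nabla W(\theta_0)-\Xi_k-e_k,\qquad e_k:=\eta\sum_{j<k}\big(\nabla W(\theta_j)-\nabla W(\theta_0)\big).
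\]
Here $\|e_k\|\le t\cdot2\Lambda^2\cdot4tG\le tG$, which closes the induction. Taylor's theorem now gives
\[
L(\theta_T)-L(\theta_0)\le-t\alpha+\frac{t\alpha}4+\Lambda\sqrt\eps\cdot8\Lambda^2t^2G+\Lambda^2(4tG)^2
=-\frac{3t\alpha}4+80\Lambda^4\eps t^2=-\frac{t\alpha}2 .\qedhere
\]
\end{proof}

\subsection{Typical Students}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
We first locate the mass of $\nu_\tau$. Let $\gamma=\mathcal N(0,I/n)$ and $\mathcal Z=\E_\gamma e^{-nL/\tau}$, so that $d\nu_\tau/d\gamma=e^{-nL/\tau}/\mathcal Z$. On the ball of radius $r=\sqrt\tau/\Lambda$ about $\theta^*$,
\[
L\le\tau+\Lambda\sqrt\tau\,r+\Lambda^2r^2=3\tau .
\]
This ball contains a cube of side $2r/\sqrt n$. Its $\gamma$-measure is therefore at least $(r\sqrt{2/\pi})^ne^{-n(\|\theta^*\|+1)^2/2}$, and so
\[
\mathcal Z\ge e^{-nh},\qquad h:=4+\tfrac12(\|\theta^*\|+1)^2+\log(\Lambda/\sqrt\tau).
\]
By~\eqref{eq:radius}, $\Lambda^2\ge b^2\ge4(h+2)$. Using $\E_\gamma e^{n\|\theta\|^2/4}=2^{n/2}$, we obtain
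\[
\nu_\tau(\|\theta\|>b)\le e^{nh}2^{n/2}e^{-nb^2/4}\le e^{-n},\qquad
\nu_\tau(L>\Lambda^2\tau)\le e^{nh-n\Lambda^2}\le e^{-n}.
\]
Thus $\CS:=\{\|\theta\|\le b,\ L(\theta)\le\Lambda^2\tau\}$ has measure at least $1-2e^{-n}$.

Next we bound $\rho$ on $\CS$. There $\|p_\theta-q\|_{L^2}\le2\sqrt\eps$, so $\|\nabla W\|$ and $\|\nabla^2W-F\|$ are both at most $2\Lambda\sqrt\eps$. Condition (R2) applies because $L\le\eps\le1/\Lambda$. Since $b\le\Lambda$ and $\sqrt\eps\le1/(8\Lambda^3)$,
\[
\beta\rho\ge\frac n\Lambda-2n\Lambda\sqrt\eps-2nb\Lambda\sqrt\eps\ge\frac n{2\Lambda},\qquad\text{that is,}\qquad\rho\ge\frac\tau{2\Lambda}.
\]

Apply Theorem~\ref{thm:law} with $v=\nabla W$, $M=2\Lambda^2$, $G=2\Lambda\sqrt\eps$, $\Gamma=2\Lambda^2\sqrt n$ and $a=\tau/(4\Lambda)$. Then $\beta a=n/(4\Lambda)$ and $V\le20\Lambda^4n\eps/\tau$. The minimum in~\eqref{eq:law} is at least
\[
\min\Big\{\frac{n\tau}{640\Lambda^6\eps},\ \frac n{72\Lambda^3}\Big\}=\frac{n\tau}{640\Lambda^6\eps}.
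\]
Adding the measure of the complement of $\CS$ proves the first assertion. The second is Lemma~\ref{lem:sft} with $\alpha=\tau/(4\Lambda)$.
\end{proof}

\subsection{Students Trained by SGD}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
In this proof $\eta:=\tau/n$ and $S:=2^{13}K^2\Lambda^{12}$, so that $S\le m\eta\le2S$. The symbols $\lesssim$ and $O(\cdot)$ hide factors $P^c$, where $c$ is an absolute constant that does not depend on $C$. In particular $S,\Lambda,1/\delta\lesssim1$ and $\eps\lesssim\tau$. Put $\zeta:=\sqrt\eps+n^{-1/2}$. Taking $C$ large makes each of the finitely many $O(\zeta)$ terms below smaller than any prescribed power of $1/P$.

Let
\[
g_0:=\nabla L(w_0),\quad H:=F(w_0),\quad J:=I-\eta H,\quad Q(z):=\ip{g_0}z+\tfrac12z^\top Hz .
\]
Then $\|g_0\|\le\Lambda\sqrt\eps$, $0\preceq J\preceq I$, and $\tr H\ge n/\Lambda$ by (R2). For $\|z\|\le1$, Lemma~\ref{lem:bounds} gives
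\begin{equation}\label{eq:lin}
\begin{aligned}
\nabla L(w_0+z)&=g_0+Hz+O(\sqrt\eps\|z\|+\|z\|^2),\\
L(w_0+z)&=L(w_0)+Q(z)+O(\sqrt\eps\|z\|^2+\|z\|^3).
\end{aligned}
\end{equation}

\paragraph{Step 1: the deterministic part is small.} Let $z_k:=-\eta\sum_{j<k}J^jg_0$. This is gradient descent on $Q$, with $\nabla Q(z_k)=J^kg_0$, and $\|z_k\|\lesssim\sqrt\eps$ for $k\le m$. Step $k$ lowers $Q$ by at least $\frac\eta2\|J^kg_0\|^2$, and these norms do not increase. So $Q(z_m)\le-\frac S2\|J^mg_0\|^2$. On the other hand, $0\le L(w_0+z_m)\le\eps/2+Q(z_m)+O(\eps^{3/2})$, so $Q(z_m)\ge-\eps$. Therefore
\begin{equation}\label{eq:det}
\|J^mg_0\|\le\sqrt{2\eps/S}=\frac{\sqrt\eps}{64K\Lambda^6}.
\end{equation}

\paragraph{Step 2: SGD follows a linear recursion.} Let $k_*$ be the first $k$ with $\|w_k-w_0\|>\eps^{1/3}$. Put $\xi_k:=\nabla\ell(w_k;x_k,y_k)-\nabla L(w_k)$ for $k<k_*$, and $\xi_k:=0$ for $k\ge k_*$. Write $\E_k$ for expectation given the samples before step $k$. Then $\E_k\xi_k=0$, and
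\[
\Sigma_k:=\E_k\xi_k\xi_k^\top\preceq2\Lambda^2I,\qquad\E_k\|\xi_k\|^4\lesssim n^2 .
\]
Define $\Xi_k:=\eta\sum_{j<k}\xi_j$ and $Y_k:=\eta\sum_{j<k}J^{k-1-j}\xi_j$. Summation by parts gives $Y_k=\Xi_k-\eta H\sum_{i<k}J^{k-1-i}\Xi_i$. Also $\E\|\Xi_m\|^2\le2\Lambda^2m\eta^2n\lesssim\tau$. By Doob's inequality, with probability at least $1-\delta/6$,
\begin{equation}\label{eq:max}
\max_{k\le m}\|Y_k\|\lesssim\sqrt\eps .
\end{equation}
Let $r_j$ be the remainder in the first line of~\eqref{eq:lin} at $w_j$. For $k\le\min\{k_*,m\}$,
\[
w_k-w_0=z_k-Y_k-\eta\sum_{j<k}J^{k-1-j}r_j ,
\]
and $\|r_j\|\lesssim\eps^{2/3}$ for $j<k_*$. On the event~\eqref{eq:max}, it follows that $\|w_k-w_0\|\lesssim\sqrt\eps$ for these $k$. For large $C$ this is less than $\eps^{1/3}$, so $k_*>m$. Substituting back gives $\|r_j\|\lesssim\eps$ for all $j\le m$. With $Y:=Y_m$ and $X:=HY$, we conclude that on this event
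\begin{equation}\label{eq:decomp}
w_m-w_0=z_m-Y+O(\eps),\qquad\nabla L(w_m)=J^mg_0-X+O(\eps).
\end{equation}

\paragraph{Step 3: the noise is spread out.} Write $X=\sum_{j<m}X_j$, where $X_j:=\eta HJ^{m-1-j}\xi_j$, and put $X_{<j}:=\sum_{i<j}X_i$. Let $u_0:=\nabla W(w_0)-\nabla L(w_0)$. This vector is deterministic, and $\|u_0\|\le\Lambda\sqrt\eps$. Each of the four quantities
\begin{equation}\label{eq:four}
\ip X{u_0},\qquad\ip Y{J^mg_0},\qquad\sum_j\ip{X_{<j}}{X_j},\qquad\sum_j\big(\|X_j\|^2-\E_j\|X_j\|^2\big)
\end{equation}
is a sum of martingale differences. The first two have variance $O(m\eta^2\eps)$. The third has variance $O(m\eta^2\tau)$, because $\E\|X_{<j}\|^2\lesssim\tau$. The fourth has variance $O(m\eta^4n^2)$. All four variances are $O(\tau^2/n)$. So each quantity is $O(\tau/\sqrt n)$ with probability at least $1-\delta/6$.

For an eigenvalue $h$ of $H$, we have $\eta h\sum_{i<m}(1-\eta h)^{2i}\le1$. Hence
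\[
\E\,Y^\top HY\le2\Lambda^2\eta^2\sum_{i<m}\tr(HJ^{2i})\le2\Lambda^2\eta n=2\Lambda^2\tau ,
\]
and $Y^\top HY\le12\Lambda^2\tau/\delta$ with probability at least $1-\delta/6$. From now on assume this bound, the event~\eqref{eq:max}, and the four bounds on~\eqref{eq:four}. Together they have probability at least $1-\delta$.

\paragraph{Step 4: the noise is large.} For $j\le m$ we have $\|w_j-w_0\|\lesssim\sqrt\eps$, and hence $L(w_j)\lesssim\eps$. Lemma~\ref{lem:bounds} then gives $F(w_j)=\nabla^2L(w_j)+O(\sqrt\eps)=H+O(\sqrt\eps)$, and so $\Sigma_j\succeq H-O(\sqrt\eps)I$. For $0\le i\le1/(4\eta\Lambda^2)$ we have $J^{2i}\succeq\frac12I$. There are at least $1/(4\eta\Lambda^2)$ such indices, all less than $m$. By convexity, $\tr H^3\ge n(\tr H/n)^3\ge n/\Lambda^3$. Therefore
\[
\sum_{j<m}\E_j\|X_j\|^2\ge\eta^2\sum_{i<m}\tr(H^3J^{2i})-O(\tau\sqrt\eps)\ge\frac\tau{8\Lambda^5}-O(\tau\sqrt\eps).
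\]
Since $\|X\|^2=\sum_j\|X_j\|^2+2\sum_j\ip{X_{<j}}{X_j}$, Step 3 yields
\[
\|X\|^2\ge\frac\tau{8\Lambda^5}-O(\tau\zeta)\ge\frac\tau{9\Lambda^5}.
\]
By~\eqref{eq:det}, $\|J^mg_0\|\le\sqrt\tau/(64\Lambda^{5/2})$. As $\frac13-\frac1{64}>\frac14$, equation~\eqref{eq:decomp} gives $\|\nabla L(w_m)\|^2\ge\tau/(16\Lambda^5)$.

\paragraph{Step 5: conclusion.} We have $\|\nabla^2(W-L)\|\le\Lambda\sqrt\eps$, so $\nabla W(w_m)=\nabla L(w_m)+u_0+O(\eps)$. Using~\eqref{eq:det}, \eqref{eq:decomp} and Step 3,
\begin{align*}
\ip{\nabla L(w_m)}{\nabla W(w_m)}&\ge\|\nabla L(w_m)\|^2-\|J^mg_0\|\,\|u_0\|-|\ip X{u_0}|-O(\eps^{3/2})\\
&\ge\frac\tau{16\Lambda^5}-\frac\tau{64\Lambda^5}-O(\tau\zeta)\ \ge\ \frac\tau{32\Lambda^5}.
\end{align*}
For the loss, note that $Q(z_m-Y)=Q(z_m)-\ip{J^mg_0}Y+\frac12Y^\top HY$ and $Q(z_m)\le0$. By~\eqref{eq:lin} and~\eqref{eq:decomp},
\[
L(w_m)\le L(w_0)+\frac{6\Lambda^2\tau}\delta+O(\tau\zeta)\le L(w_0)+\frac{10\Lambda^2\tau}\delta\le\eps .
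\]
Finally, $\|w_m\|\le b+1$ because $k_*>m$. Lemma~\ref{lem:sft} with $\alpha=\tau/(32\Lambda^5)$ gives the claim about SFT.
\end{proof}

\subsection{Students Trained by Noisy Gradient Descent}\label{app:langevin}

Let $U:=\beta R+\lambda\|\cdot\|^2/2$. Its gradient is Lipschitz with constant $M':=2\beta M$. Noisy gradient descent with step size $h$, interpolated between steps, is
\[
w_s=w_{kh}-(s-kh)\nabla U(w_{kh})+\sqrt2\,(B_s-B_{kh}),\qquad kh\le s\le(k+1)h,
\]
where $(B_s)$ is a Brownian motion. Let $\bar\nu$ be the law of $w_s$ at a uniform time $s\in[0,Th]$. We use \cite[Theorem~2]{bcesz} and the remark that follows it: if $\KL(\nu_0\|\nu)\le K_0$, $T\ge9K_0/n$ and $h=\sqrt{K_0}/(2M'\sqrt{nT})$, then
\[
\mathcal I:=\E_{\bar\nu}\|\nabla\log(\bar\nu/\nu)\|^2\le8M'\sqrt{nK_0/T}.
\]
We take this step size with $K_0=\kappa n$. Then $\mathcal I\le16\beta Mn\sqrt{\kappa/T}\le6\beta Mn$.

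\begin{proof}[Proof of Proposition~\ref{prop:langevin}]
All expectations are under $\bar\nu$. For a compactly supported $C^1$ field $u$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E\big[\ip{\nabla U}u-\dv u\big]=\E\ip u{\nabla\log(\bar\nu/\nu)}.
\end{equation}
Let $\chi_r(\theta)=\chi(\theta/r)$ be smooth compactly supported cutoffs that increase to $1$.

First take $u=\chi_r\nabla U$. The term $\E\ip{\nabla\chi_r}{\nabla U}$ tends to zero by dominated convergence, since $\nabla U$ grows at most linearly. The right side of~\eqref{eq:ibp} is at most $\frac12\E\chi_r\|\nabla U\|^2+\frac12\mathcal I$. Letting $r\to\infty$ gives
\[
\E\|\nabla U\|^2\le2nM'+\mathcal I\le10\beta Mn .
\]
Put $Z:=\ip{\nabla R}v-\rho_v=(\ip{\nabla U}v-\dv v)/\beta$. Since $\|\nabla\dv v\|\le nM$,
\[
\E\|\nabla Z\|\le\big(M'M+M\,\E\|\nabla U\|+nM\big)/\beta\le7M^2 .
\]
For $a>0$ let $\varphi:=Z/\sqrt{Z^2+a^2}$. Then $|\varphi|\le1$, $\|\nabla\varphi\|\le\|\nabla Z\|/a$, and $Z\varphi\ge\max\{0,|Z|-a\}$. Take $u=\chi_r\varphi v$ in~\eqref{eq:ibp} and let $r\to\infty$. This gives $\beta\E[Z\varphi]\le7M^3/a+M\sqrt{\mathcal I}$. With $a=\sqrt{7M^3/\beta}$ we conclude that
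\[
\E|Z|\le2\sqrt{7M^3\tau/n}+4M^{3/2}\sqrt\tau\,(\kappa/T)^{1/4}.\qedhere
\]
\end{proof}

\subsection{Concise Bounds}

We derive Theorem~\ref{thm:inf2}. In the setting of Proposition~\ref{prop:deep}, suppose $p^*=p_{\theta^*}$ with $\|\theta^*\|$ bounded independently of $d$, and let $\tau\le1/2$. Choose $b=C'\sqrt{\log(1/\tau)}$ and $\Lambda=C(1+b)^C$. For a large enough constant $C'$, condition~\eqref{eq:radius} holds, and $\Lambda=\widetilde O(1)$. Since $n=\Theta(d)$, Theorem~\ref{thm:typical} gives the first part. For failure probability $\delta$ during SFT, it suffices to use $N=\widetilde O\big((d/\eps+\eps/\tau^2)/\delta\big)$ weak labels. For the second part, take $b$ to be a bound on the norm of the checkpoint and apply Theorem~\ref{thm:sgd}.

\section{Regularity of Deep Networks}\label{app:regular}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
Constants depend only on $g,C_0,\sigma$ and may change from line to line. A Poincar\'e inequality implies that $1$-Lipschitz functions have exponential tails about their means, with constants depending only on $C_0$ \cite[Section~4.4]{bgl}. Hence $\|\ip ax\|_{L^p}\le C_p\|a\|$ for all $p\ge2$. Applying Minkowski's inequality to the sum over rows, $(\E\|Ux\|^p)^{1/p}\le C_p\|U\|_F$ for every matrix $U$.

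For a unit direction $u=(U,u')$, we have $\partial_u^jf_\theta(x)=D^jg(Ax,w)[(Ux,u')^{\otimes j}]$. By tameness,
\[
\|\partial_u^jf_\theta(x)\|\le C(1+\|Ax\|+\|w\|)^C(1+\|Ux\|)^3 .
\]
H\"older's inequality now gives (R1) with $\Lambda=C(1+b)^C$.

For (R2), let $\bar p:=\operatorname{softmax}\circ\,g$, and put $\varphi(x):=\sum_y\|\nabla_z\bar p_y(Ax,w)\|^2$, where $z$ denotes the first argument of $g$. Tameness gives $\|\varphi\|_{L^2}\le C(1+b)^C$. Since $\nabla_Ap_\theta(y|x)=\nabla_z\bar p_y\,x^\top$,
\[
\tr F(\theta)=\E\sum_y\frac{\|\nabla_\theta p_\theta(y|x)\|^2}{p_\theta(y|x)}\ge\E\big[\|x\|^2\varphi(x)\big].
\]
Suppose $L(\theta)\le\sigma^2/4$. Then $\|p_\theta-\E p_\theta\|_{L^2}\ge\sigma-\|p_\theta-p^*\|_{L^2}\ge\sigma/2$. Applying the Poincar\'e inequality to each coordinate of $p_\theta$ gives $\sigma^2/4\le C_0\|A\|^2\E\varphi$. So
\[
\E\varphi\ge\varphi_0:=\frac{\sigma^2}{4C_0(b+2)^2}.
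\]
The Poincar\'e inequality also gives $\Var\|x\|\le C_0$. For $d\ge3C_0$ we get $\E\|x\|\ge\frac34\sqrt d$, and hence $\Pr[\|x\|<\sqrt d/2]\le16C_0/d$. By Cauchy--Schwarz,
\[
\tr F(\theta)\ge\frac d4\Big(\varphi_0-4\|\varphi\|_{L^2}\sqrt{C_0/d}\Big)\ge\frac{d\varphi_0}8
\]
once $d\ge C(1+b)^C$. As $n\le(k+s)d$, this is (R2) after enlarging $C$.
\end{proof}

\section{Additional Computations}

\begin{lemma}\label{lem:bounds}
Assume (R1), and let $\|\theta\|\le b+2$.
\begin{enumerate}
\item $\|F\|\le\Lambda^2$, and $\|\nabla^2L\|,\|\nabla^2W\|\le2\Lambda^2$. Moreover $\|\nabla^3L\|\le c\Lambda^3$ for an absolute constant $c$.
\item We have
\begin{align*}
\|\nabla L\|,\ \|\nabla^2L-F\|&\le\Lambda\sqrt{L},\\
\|\nabla W\|,\ \|\nabla^2W-F\|&\le\Lambda\big(\sqrt L+\sqrt{\err(q)}\big),\\
\|\nabla(W-L)\|,\ \|\nabla^2(W-L)\|&\le\Lambda\sqrt{\err(q)}.
\end{align*}
\item For any label distribution, the centered single-sample gradient $\xi$ satisfies $\Cov\xi\preceq2\Lambda^2I$ and $\E\|\xi\|^4\le64\Lambda^4n^2$. If the labels follow $p^*$ and $L\le1$, then $\Cov\xi\succeq F-4\Lambda^2\sqrt L\,I$.
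\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be a unit vector. Part 2 follows from~\eqref{eq:derivs}, Cauchy--Schwarz and Pinsker's inequality.

For part 1, we have $u^\top Fu\le\E\|\partial_uf\|^2\le\Lambda^2$. Two probability vectors differ by at most $\sqrt2$, so both Hessians have norm at most $\Lambda^2+\sqrt2\Lambda\le2\Lambda^2$. Differentiating once more,
\[
\partial_u^3L=\E\Big[m_3(\partial_uf_y)+3\Cov_y(\partial_uf_y,\partial_u^2f_y)+\ip{p_\theta-p^*}{\partial_u^3f}\Big],
\]
where the third central moment $m_3$ and the covariance are over $y\sim p_\theta(x)$. By (R1) each term is at most a constant times $\Lambda^3$. Polarization extends the bound to the full trilinear form.

For part 3, note that $|\partial_u\ell|=|\ip{p_\theta-e_y}{\partial_uf}|\le\sqrt2\|\partial_uf\|$. This gives the upper bound on the covariance. Minkowski's inequality over the $n$ coordinates gives $\E\|\nabla\ell\|^4\le(2\Lambda^2n)^2$, and centering costs a factor of at most $16$. Finally, when the labels follow $p^*$,
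\begin{align*}
u^\top(\Cov\xi-F)u&=\E\sum_y\big(p^*_y-p_{\theta,y}\big)\big(\partial_u\ell(\theta;x,y)\big)^2-(\partial_uL)^2\\
&\ge-2\,\E\big[\|p^*-p_\theta\|_1\|\partial_uf\|^2\big]-\Lambda^2L\ \ge\ -2\sqrt2\,\Lambda^2\sqrt L-\Lambda^2L .
\end{align*}
For $L\le1$ this is at least $-4\Lambda^2\sqrt L$.
\end{proof}

\end{document}
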